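\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\VC}[1]{\mathrm{VC}(#1)}
\newcommand{\LR}[1]{\mathrm{LR}(#1)}
\newcommand{\height}[1]{\mathrm{ht}(#1)}
\newcommand{\proj}[2]{\mathrm{proj}_{#1}\left(#2\right)}
\newcommand{\term}[1]{\emph{#1}}

\title{Intersection-Closed Classes of VC Dimension Two\\ Need Not Be Boolean Combinations of Extremal Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
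A long-standing approach to sample compression is to reduce a concept class to extremal classes, which compress to their VC dimension. We show that no such reduction by pointwise operations exists, even for intersection-closed classes. For all $d$ and $m$ there is an intersection-closed class of VC dimension $2$ whose concepts cannot all be written as Boolean functions of $m$ concepts taken from extremal classes of VC dimension $d$. The same holds with shortest-path closed classes in place of extremal ones. Consequently, such classes cannot even supply weak hypotheses, with any fixed advantage over random guessing, for all intersection-closed classes of VC dimension $2$. Our results disprove the statement of \citet{RR22} that intersection-closed classes embed in extremal classes with at most eleven times the VC dimension. We replace it by a bound in terms of the longest chain of concepts, and show that this bound is attained exactly. All our examples have list replicability number at most $5$, so the known topological obstructions to embedding do not detect them. The proofs use structural Ramsey theory.
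\end{abstract}

\section{Introduction}

Sample compression schemes were introduced by \citet{LW86}. The sample compression conjecture asks for schemes of size $O(d)$ for all classes of VC dimension $d$ \citep{FW95,W03}. \citet{MY16} obtained size exponential in $d$, and \citet{Cai26} recently obtained nearly quadratic size. Size $d$ is known for maximum classes \citep{FW95,CCMW22} and, with labels, for the larger family of extremal classes \citep{MW16}.

\citet{FW95} proposed to compress a general class by embedding it in one of these special classes. \citet{RRB15} showed that an embedding in a maximum class may have to increase the VC dimension. \citet{Chase24} showed that the increase can be exponential for extremal classes, and asked whether it is bounded at all. Their obstruction is the dual VC dimension. It was subsequently refined to the spherical dimension \citep{CMW25} and the list replicability number \citep{Blondal25}. All three obstructions are topological. In the positive direction, \citet{CKP22} embedded oriented matroids in extremal classes of the same VC dimension. \citet[Theorem~4.4]{RR22} stated that every intersection-closed class of VC dimension $d$ embeds in an extremal class of VC dimension at most $11d$.

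Compression needs much less than an embedding. Suppose that each concept is a Boolean function of $m$ concepts from extremal classes of VC dimension $d$. Compressing these separately retains $md$ examples, together with side information bounded in terms of $m$ and $d$. This allows for unions of extremal classes, iterated intersections, decision trees and majority votes. By boosting, it would even be enough to have an extremal class which, for every target concept and every distribution, contains a hypothesis slightly better than random guessing. This is the role of the base class in the model of \citet{AGHM21}. Lower bounds for embeddings do not by themselves exclude any of these reductions.

In this paper we exclude all of them. Our main result, Theorem~\ref{thm:main}, gives for all $d,m$ an intersection-closed class of VC dimension $2$ which is not an $m$-fold Boolean combination of shortest-path closed classes of VC dimension $d$. Shortest-path closed classes, also called partial cubes, include the extremal and maximum classes. Theorem~\ref{thm:weak} deduces that weak approximation is impossible as well. In particular the $11d$ embedding theorem is false, and stays false with any function of $d$ in place of $11d$. Remark~\ref{rem:gap} locates the error in its proof. Theorem~\ref{thm:height} gives a sharp replacement: an intersection-closed class whose longest chain has length $h$ embeds in an extremal class of VC dimension at most $h$, and $h$ is necessary for some classes of VC dimension $2$. Finally, Theorem~\ref{thm:lr} shows that all our examples have list replicability number at most $5$. So none of the three topological parameters controls extremal embeddings.

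The mechanism is that a shortest path towards the all-ones concept must decide which of two sets of instances to enter first. The Ramsey theorem of \citet{EHN21} makes these decisions consistent, and consistent decisions increase the VC dimension. Ramsey arguments were recently used for a different completion problem, the disambiguation of partial classes, by \citet{BKT26}.

\section{Preliminaries}

A \term{concept class} on a finite domain $V$ is a nonempty set $\C\subseteq\{0,1\}^V$. We identify concepts with subsets of $V$. The \term{trace} of $c$ on $S\subseteq V$ is $c\cap S$, and $\proj{S}{\C}$ is the class of traces on $S$. The class \term{shatters} $S$ if every subset of $S$ is a trace, and $\VC{\C}$ is the largest size of a shattered set. By the Sauer--Shelah--Perles Lemma \citep{VC71,Sauer72,Shelah72},
\begin{equation}\label{eq:sauer}
|\proj{S}{\C}|\;\le\;\sum_{i=0}^{\VC{\C}}\binom{|S|}{i}\;\le\;(|S|+1)^{\VC{\C}}\enspace.
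\end{equation}
The \term{reduction} of $\C$ at $x$ consists of the sets $c\subseteq V\setminus\{x\}$ with both $c$ and $c\cup\{x\}$ in $\C$. The \term{height} $\height{\C}$ is the greatest length $h$ of a chain $c_0\subsetneq\dots\subsetneq c_h$ of concepts.

\begin{definition}
A class is \term{intersection closed} if it contains the intersection of any two of its concepts. It is \term{shortest-path closed} if any two of its concepts are connected, within the class, by a shortest path of the cube. It is \term{extremal} if, for every set $S$ that it shatters, it contains a subcube whose free coordinates are $S$.
\end{definition}

Extremal classes are shortest-path closed, and their projections and nonempty reductions are extremal \citep{BCDK06,MW16}. A class that is both intersection closed and shortest-path closed is extremal \citep[Theorem~4.1]{RR22}. A shortest path never changes a coordinate on which its ends agree, and changes every other coordinate once. Hence being shortest-path closed is preserved by projections, by products, and by passing to the concepts with prescribed values on some coordinates.

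We also need some structural Ramsey theory. A \term{structure} will be a finite set with finitely many partial functions, each sending certain unordered pairs of distinct points to nonempty subsets. A subset is a \term{substructure} if it contains all values taken on pairs of its points. It carries the restricted functions. Suppose that $V_1,V_2$ intersect in a common substructure, possibly empty. Their \term{free amalgam} is $V_1\cup V_2$ with the functions of both parts, left undefined on all other pairs. A structure is \term{generated by} $T$ if it can be obtained from copies of $T$ by repeatedly taking substructures and free amalgams.

An \term{ordered} structure has in addition a linear order. A \term{copy} of an ordered structure $A$ in another is a substructure isomorphic to $A$ by an order-preserving map. This map is unique, so each point of the copy has a well-defined \term{position} in $A$. If the orders on two structures agree on their common part, then their free amalgam can be ordered so as to extend both. We always order it in this way.

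\begin{theorem}[\citealp{EHN21}]\label{thm:ramsey}
Let $T$ be an ordered structure, let $A_1,\dots,A_t$ be ordered structures with copies in $T$, and let $r\ge1$. There is an ordered structure $V$, generated by $T$ when orders are ignored, with the following property. If for each $i$ the copies of $A_i$ in $V$ are coloured with $r$ colours, then there is a copy of $T$ in $V$ inside which each of the $t$ colourings is constant.
\end{theorem}

Theorem~1.3 of \citet{EHN21} says that the ordered members of any free amalgamation class of structures with set-valued partial functions form a Ramsey class. Applied to the class generated by $T$, with one function symbol for each size of value, it gives the case $t=1$. The general case follows by applying this $t$ times, each time to the preceding output.

\section{Layered intersection-closed classes}

We first describe intersection-closed classes of VC dimension at most $2$ in a form that survives free amalgamation.

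\begin{definition}
A \term{hull space} is a structure $V$ with one partial function $J$, where $u,v\in J(u,v)$ whenever this is defined. In that case $u,v$ are \term{joined}, and $J(u,v)$ is their \term{hull}. We require the \term{triangle condition}: of any three pairwise joined points, one lies in the hull of the other two.

A \term{flat} is a set of pairwise joined points which contains the hulls of all its pairs. In particular the empty set and the singletons are flats. The class $\C(V)$ consists of the flats together with $V$. The space is \term{complete} if all pairs are joined. The \term{completion} $\overline V$ is obtained by setting $J(u,v)=V$ for every pair that is not joined.
\end{definition}

\begin{lemma}\label{lem:hull}
For every hull space $V$, the class $\C(V)$ is intersection closed and has VC dimension at most $2$. Moreover $\overline V$ is a complete hull space and $\C(\overline V)=\C(V)$.
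\end{lemma}

\begin{proof}
An intersection of flats is a flat. If three points were shattered, then each two of them would lie in a concept omitting the third. That concept is not $V$, so it is a flat. The points would then be pairwise joined, with no hull containing the third point, contrary to the triangle condition.

In $\overline V$, a triple containing a newly joined pair satisfies the triangle condition because that pair has hull $V$. A flat of $\overline V$ containing such a pair equals $V$, and the other flats of $\overline V$ are exactly the flats of $V$.
\end{proof}

Our examples are built in layers, each made from many copies of the previous one.

\begin{definition}
Let $\Gamma$ be a complete hull space with at least two points. A \term{$\Gamma$-space} is a hull space with a distinguished family of flats, called \term{blocks}, such that
\begin{enumerate}
\item each block is isomorphic to $\Gamma$, and two blocks share at most one point; and
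\item each flat with at least two points that is not contained in a block is a maximal flat.
\end{enumerate}
The flats in condition~2 are called \term{links}. We regard a $\Gamma$-space as a structure with two partial functions: $J$, and the function sending a pair of points in a block to that block.

The complete hull space on two points is \term{layered}. If $\Gamma$ is layered, then so is the completion of any $\Gamma$-space with at least one block. A \term{layered class} is a class $\C(\Gamma)$ with $\Gamma$ layered.
\end{definition}

If $B$ is a block of $V$, then $\C(B)$ consists of the concepts of $\C(V)$ contained in $B$. By induction, a layered class contains all four subsets of some pair. So by Lemma~\ref{lem:hull}, layered classes are intersection closed and have VC dimension exactly $2$.

\begin{lemma}\label{lem:amalgam}
If $T$ is a $\Gamma$-space, then every structure generated by $T$ is a $\Gamma$-space, and its chains of flats are no longer than the longest chain of flats of $T$.
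\end{lemma}

\begin{proof}
The flats of a substructure $A$ are the flats contained in $A$, and a block with two points in $A$ is contained in $A$. So both claims pass to substructures.

Consider a free amalgam of $\Gamma$-spaces $V_1,V_2$ over $A$. A set of pairwise joined points lies in $V_1$ or in $V_2$. This gives the triangle condition, and shows that every chain of flats lies in one part. If a block of $V_1$ and a block of $V_2$ share two points, then both lie in $A$ and they coincide. Finally, let $K$ be a flat with at least two points that lies in no block, and let $K'\supseteq K$ be a flat. Then $K$ is a link in a part containing $K'$, so $K=K'$.
\end{proof}

\section{Embedding in extremal classes}

This section determines the cost of embedding an intersection-closed class in an extremal class in terms of its height. The lemma behind the lower bound is also the main step for Boolean combinations.

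\begin{theorem}\label{thm:height}
Every intersection-closed class of height $h$ is contained in an extremal intersection-closed class of VC dimension at most $h$. For every $h\ge2$ there is a layered class of height $h$ such that every extremal class containing it has VC dimension at least $h$.
\end{theorem}

Call a class $\D$ on $V$ \term{ascending} if each $c\in\D$ other than $V$ has a point $x\notin c$ with $c\cup\{x\}\in\D$. A shortest-path closed class containing the concept $V$ is ascending.

\begin{lemma}[Doubling]\label{lem:double}
Let $\Gamma$ be a complete hull space with at least two points, and let $M\ge1$. There is a $\Gamma$-space $V$ with $\height{\C(V)}\le\height{\C(\Gamma)}+1$ and the following property. For any ascending classes $\D_1,\dots,\D_M\supseteq\C(V)$ on $V$, there are a block $B$, two points $x^-,x^+\notin B$, and $x_1,\dots,x_M\in\{x^-,x^+\}$ such that
\[
H,\; H\cup\{x_p\}\;\in\;\proj{B\cup\{x_p\}}{\D_p}\qquad\text{for all } H\in\C(B) \text{ and } 1\le p\le M\enspace.
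\]
\end{lemma}

\begin{proof}
Order $\Gamma$ arbitrarily and put $h=\height{\C(\Gamma)}$. Throughout, $H^-,H^+$ range over the flats of $\Gamma$ other than $\Gamma$ itself.

\emph{Pairs of blocks.} Define an ordered structure $P=P(H^-,H^+)$ as follows. It consists of two disjoint blocks $\Gamma^-,\Gamma^+$, each an ordered copy of $\Gamma$, with all of $\Gamma^-$ preceding $\Gamma^+$. Regard $H^-$ as a subset of $\Gamma^-$ and $H^+$ as a subset of $\Gamma^+$. Join each point of $H^-$ to each point of $H^+$, with hull $H^-\cup H^+$. No other pair across the blocks is joined.

Three pairwise joined points lie either in one block, or in $H^-\cup H^+$ with a pair across the blocks. In both cases the triangle condition holds. The set $H^-\cup H^+$ is a flat, and no other flat can meet both blocks. So $P$ is a $\Gamma$-space. If $H^-\cup H^+$ meets both blocks, then every smaller flat lies in $H^-$ or in $H^+$. As these are proper flats of $\Gamma$, all chains of flats in $P$ have length at most $h$.

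\emph{The target.} Start with a block $B$, ordered as $\Gamma$, and two points $x^-<B<x^+$ that are joined to nothing. For each pair $(H^-,H^+)$ and each position $w\in P(H^-,H^+)\setminus(H^-\cup H^+)$, attach a new copy of $P(H^-,H^+)$:
\begin{itemize}
\item if $w\in\Gamma^-$, identify $\Gamma^+$ with $B$ and $w$ with $x^-$;
\item if $w\in\Gamma^+$, identify $\Gamma^-$ with $B$ and $w$ with $x^+$.
\end{itemize}
The point $w$ is joined to nothing in the opposite block. So each attachment is a free amalgam over the substructure $B\cup\{x^-\}$ or $B\cup\{x^+\}$, and the orders agree there. Call the resulting ordered structure $T$.

Let $V$ be given by Theorem~\ref{thm:ramsey} for $T$, the structures $P(H^-,H^+)$, and $(2|\Gamma|)^M$ colours. By Lemma~\ref{lem:amalgam} and its proof, $T$ and $V$ are $\Gamma$-spaces whose chains of flats have length at most $h$. Hence $\height{\C(V)}\le h+1$.

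\emph{The colouring.} Let $\D_1,\dots,\D_M$ be given, and consider a copy of $P(H^-,H^+)$ in $V$. Its flat $H^-\cup H^+$ belongs to $\C(V)$, and so to $\D_p$. Enlarge this concept within $\D_p$, one point at a time, until it first gains another point of the copy. Let $w_p$ be the position of that point. Thus some concept of $\D_p$ has trace
\begin{equation}\label{eq:first}
H^-\cup H^+\cup\{w_p\}
\end{equation}
on the copy. Colour the copy by $(w_1,\dots,w_M)$. Choose a copy of $T$ inside which all these colourings are constant, and write $w_p(H^-,H^+)$ for the constant values. From now on $B,x^-,x^+$ refer to this copy.

Fix $p$. Suppose first that for every $H^+$ there is an $H^-$ with $w_p(H^-,H^+)\in\Gamma^-$. Set $x_p=x^-$. For such a pair, $T$ contains a copy of $P(H^-,H^+)$ in which $\Gamma^+$ is $B$ and the point in position $w_p(H^-,H^+)$ is $x^-$. By \eqref{eq:first}, the class $\D_p$ has the trace $H^+\cup\{x^-\}$ on $B\cup\{x^-\}$. This holds for every $H^+$.

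Otherwise there is an $H^+$ with $w_p(H^-,H^+)\in\Gamma^+$ for every $H^-$. Set $x_p=x^+$. The copies in which $\Gamma^-$ is $B$ now give the trace $H^-\cup\{x^+\}$ on $B\cup\{x^+\}$, for every $H^-$.

In both cases we obtain $H\cup\{x_p\}$ for every $H\in\C(B)\setminus\{B\}$. The concept $V$ supplies the trace $B\cup\{x_p\}$. Each $H\in\C(B)$ is itself a concept of $\C(V)$ and supplies the trace $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
Let $\C$ be intersection closed of height $h$, and order its domain. For a set $S$ contained in some concept, let $\mathrm{cl}(S)$ be the smallest such concept, and write $S_{<x}=\{y\in S:y<x\}$. Let $\E$ consist of the sets $S$ that are contained in some concept and satisfy
\[
x\in\mathrm{cl}(S_{<x})\;\Longrightarrow\;x\in S\qquad\text{for all }x\enspace.
\]
Then $\C\subseteq\E$, and $\E$ is intersection closed because $\mathrm{cl}$ is monotone. Suppose $S\subsetneq S'$ are in $\E$, and let $x$ be the first point of $S'\setminus S$. Since $S'_{<x}=S_{<x}$ and $x\notin S$, we have $x\notin\mathrm{cl}(S'_{<x})$. With monotonicity this gives $S'\setminus\{x\}\in\E$. Repeating, we can descend from any two members of $\E$ to their intersection one point at a time. So $\E$ is shortest-path closed, and hence extremal.

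Suppose $\E$ shatters $x_1<\dots<x_k$. A member containing $x_1,\dots,x_{i-1}$ but not $x_i$ shows that $x_i\notin\mathrm{cl}(\{x_1,\dots,x_{i-1}\})$. So the concepts $\mathrm{cl}(\{x_1,\dots,x_i\})$, for $0\le i\le k$, increase strictly, and $k\le h$.

For the lower bound we use induction on $h$. The two-point space gives the $2$-cube, which settles $h=2$. Suppose $\C(\Gamma)$ works for $h$, and take $V$ from Lemma~\ref{lem:double} with $M=1$. An extremal class $\E\supseteq\C(V)$ is ascending. So there are $B$ and $x$ such that the reduction of $\proj{B\cup\{x\}}{\E}$ at $x$ contains $\C(B)$. This reduction is extremal, so it shatters a set $S$ of size $h$. Then $\E$ shatters $S\cup\{x\}$. The layered class $\C(\overline V)=\C(V)$ has height at most $h+1$, and the upper bound shows that its height is exactly $h+1$.
\end{proof}

\begin{remark}
The construction in the upper bound is familiar for the flats of an ordered matroid. Related completions of the lines of a projective plane appear in \citet{AMY16} and \citet{CCMW22}. A related height parameter is used by \citet{Blondal26} to bound list replicability.
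\end{remark}

\begin{remark}\label{rem:gap}
Theorem~\ref{thm:height} contradicts Theorem~4.4 of \citet{RR22}. Their construction joins each pair of concepts $w\subset v$ by deleting the points of $v\setminus w$ in a fixed order. The proof of their Lemma~4.5 treats the deleted points as an initial segment of $v$, but they are only an initial segment of $v\setminus w$. For example, from $\{0000,1100,1111\}$ with the natural order, the construction produces the cycle
\[
0000,\;0100,\;1100,\;1101,\;1111,\;0111,\;0011,\;0001\enspace.
\]
This omits the intersection $0101$ of $1101$ and $0111$, and has no shortest path from $0001$ to $1101$. The existence of linear-size unlabelled compression schemes for intersection-closed classes is not affected. One can retain a minimal subset of the positive examples with the same closure, and such a subset is shattered \citep{HSW90,FW95}.
\end{remark}

\section{Boolean combinations of shortest-path closed classes}

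\begin{definition}
Let $\C,\E_1,\dots,\E_m$ be classes on $V$. We call $\C$ a \term{Boolean combination} of $\E_1,\dots,\E_m$ if for each $c\in\C$ there are a function $\varphi:\{0,1\}^m\to\{0,1\}$ and concepts $e_i\in\E_i$ with
\[
c(z)=\varphi(e_1(z),\dots,e_m(z))\qquad\text{for all }z\in V\enspace.
\]
Both $\varphi$ and the $e_i$ may depend on $c$.
\end{definition}

\begin{theorem}\label{thm:main}
For all $d,m\ge1$ there is an intersection-closed class of VC dimension $2$ which is not a Boolean combination of any $m$ shortest-path closed classes of VC dimension at most $d$. The class can be chosen layered.
\end{theorem}

\subsection{High-level strategy}

Put $\Sigma=\{0,1\}^m$. We view a class on $V\times\{1,\dots,m\}$ as a set of maps $e:V\to\Sigma$, and write $\mathrm{proj}_S$ for the restriction of these maps to $S\subseteq V$. The product $\E_1\times\dots\times\E_m$ is such a class. It is shortest-path closed, and contains a representative of each concept of $\C$.

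Two difficulties prevent a direct use of Lemma~\ref{lem:double}. First, two representatives can give an instance the label $1$ through different values in $\Sigma$. A shortest path between them may then pass through the label $0$. We deal with this by finding a block on which all the positive labels we need come from one value $a$. The same argument lets us choose a single value for the label $0$ at the point $x_p$.

Second, reductions of shortest-path closed classes need not be shortest-path closed. So after doubling we keep the two halves as separate classes, and double both at the next layer. This is why Lemma~\ref{lem:double} treats $M$ classes with only two new points. After $k$ rounds there are $2^k$ patterns on at most $2k$ points, contradicting \eqref{eq:sauer}.

\subsection{Detailed construction}

\begin{lemma}[Homogenisation]\label{lem:homog}
Let $\Gamma$ be a complete hull space with at least two points, and let $R$ be a nonempty finite set. There is a $\Gamma$-space $V$ with the following property. For all maps $\alpha:\C(V)\to R$ and $\beta:\C(V)\times V\to R$, there are a block $B$ and $\alpha_0,\beta_0\in R$ such that each $H\in\C(B)$ has a concept $\widehat H\in\C(V)$ with
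\[
\widehat H\cap B=H,\qquad \alpha(\widehat H)=\alpha_0,\qquad \beta(\widehat H,z)=\beta_0\ \text{ for all }z\in H\enspace.
\]
\end{lemma}

\begin{proof}
Order $\Gamma$ and put $s=\sum_{H\in\C(\Gamma)}|H|$. By \citet{EH66}, there is a finite $s$-uniform hypergraph with chromatic number greater than $|R|$ and no cycles of length $2$ or $3$. Thus two edges share at most one point, and three points that lie pairwise in edges lie in a single edge. Let $K$ be its vertex set, ordered arbitrarily.

We build an ordered $\Gamma$-space $U$. Split each edge into disjoint pieces, one of size $|H|$ for each $H\in\C(\Gamma)$, including an empty piece. Identify each piece with its flat $H$ by the increasing bijection. Extend it by new points, used for no other piece, to a block which is an ordered copy of $\Gamma$. Pairs in a block receive their hulls from $\Gamma$. Pairs in $K$ that lie in no block receive the hull $K$. No other pairs are joined.

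Two blocks share at most one point. Consider a set of at least two pairwise joined points. If it contains a new point, then it lies in the block of that point. If it lies in $K$ and each of its pairs lies in a block, then it lies in one block, by the absence of short cycles. In the remaining case it lies in $K$ and contains a pair with hull $K$. This proves the triangle condition, and shows that only $K$ can be a link. The set $K$ is a flat, since it meets each block in a flat. It lies in no block, so by the same case distinction it is maximal. Hence $U$ is a $\Gamma$-space.

To form $T$, start with one block $B$, ordered as $\Gamma$. For each block $B'$ of $U$, attach a new copy $U_{B'}$ of $U$ by a free amalgam identifying $B'$ with $B$. Let $V$ be given by Theorem~\ref{thm:ramsey} for $T$, the single structure $U$, and $|R|^{|K|+1}$ colours. It is a $\Gamma$-space by Lemma~\ref{lem:amalgam}.

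Given $\alpha$ and $\beta$, consider a copy of $U$ in $V$. Its flat $K'$ corresponding to $K$ is a concept of $\C(V)$. Colour the copy by $\alpha(K')$ together with the values $\beta(K',z)$, for $z\in K'$, listed by position. Choose a copy of $T$ inside which this colouring is constant. The common colour consists of some $\alpha_0\in R$ and an $R$-colouring of $K$. Under the latter, some edge of the hypergraph is monochromatic, say of colour $\beta_0$.

For $H\in\C(\Gamma)$, let $B'$ be the block of $U$ built on the piece of this edge that corresponds to $H$. Take $\widehat H$ to be the copy of $K$ in $U_{B'}$. It meets $B$ in $H$, and has the required values of $\alpha$ and $\beta$.
\end{proof}

For $a\in\Sigma$, say that $\E\subseteq\Sigma^V$ \term{$a$-contains} a class $\C$ on $V$ if each $c\in\C$ equals $e^{-1}(a)$ for some $e\in\E$.

\begin{lemma}\label{lem:count}
For all $m,M\ge1$ and $k\ge0$ there is a layered space $\Gamma$ with the following property. Let $a\in\Sigma$, and let $\E_1,\dots,\E_M\subseteq\Sigma^\Gamma$ be shortest-path closed classes that $a$-contain $\C(\Gamma)$. Then there is a set $S\subseteq\Gamma$ with $|S|\le2k$ and $|\proj{S}{\E_p}|\ge2^k$ for every $p$.
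\end{lemma}

\begin{proof}
We use induction on $k$, for all $M$ at once. For $k=0$ take the two-point space and $S=\emptyset$. For $k\ge1$ define three layered spaces in turn:
\begin{itemize}
\item $\Gamma_0$ is given by the induction hypothesis for $k-1$ and $2M$;
\item $\Gamma_1$ is the completion of the space given by Lemma~\ref{lem:homog} for $\Gamma_0$ and $R=\Sigma^M$;
\item $\Gamma$ is the completion of the space given by Lemma~\ref{lem:double} for $\Gamma_1$ and $M$.
\end{itemize}
Completion does not change the associated classes, so the conclusions of those lemmas remain available.

Let $\D_p=\{e^{-1}(a):e\in\E_p\}$, which contains $\C(\Gamma)$. Since $\Gamma\in\C(\Gamma)$, the constant map with value $a$ lies in $\E_p$. A shortest path from $e\in\E_p$ to this map changes the value at one point in each step, and never changes a value equal to $a$. So the first time the preimage of $a$ changes, it gains exactly one point. Hence $\D_p$ is ascending.

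Lemma~\ref{lem:double} gives a block, which we identify with $\Gamma_1$, and points $x_p\in\{x^-,x^+\}$ outside it. For each $p$ and each $H\in\C(\Gamma_1)$ it gives maps $e_{p,H},e'_{p,H}\in\E_p$, both taking the value $a$ on $\Gamma_1$ exactly at the points of $H$, with
\[
e_{p,H}(x_p)\ne a\qquad\text{and}\qquad e'_{p,H}(x_p)=a\enspace.
\]
Apply Lemma~\ref{lem:homog} with $\alpha(H)=(e_{p,H}(x_p))_{p\le M}$ and $\beta$ constant. We obtain a copy of $\Gamma_0$ in $\Gamma_1$ and a tuple $(b_1,\dots,b_M)$ such that every concept of $\C(\Gamma_0)$ is the trace of some $H$ with $\alpha(H)=(b_1,\dots,b_M)$. In particular $b_p\ne a$ for each $p$. The $2M$ classes
\[
\proj{\Gamma_0}{\{e\in\E_p:e(x_p)=a\}},\qquad \proj{\Gamma_0}{\{e\in\E_p:e(x_p)=b_p\}}
\]
therefore all $a$-contain $\C(\Gamma_0)$. They are shortest-path closed. By induction, each has at least $2^{k-1}$ restrictions to a common set $S_0\subseteq\Gamma_0$ with $|S_0|\le2k-2$. Put $S=S_0\cup\{x^-,x^+\}$. The two subclasses of $\E_p$ take different values at $x_p$, so together they have at least $2^k$ restrictions to $S$.
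\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k$ with $2^k>(2k+1)^{md}$, and take $\Gamma$ from Lemma~\ref{lem:count} with $M=1$. Let $R$ consist of $\Sigma$ and all functions $\Sigma\to\{0,1\}$. Take $V$ from Lemma~\ref{lem:homog} for $\Gamma$ and $R$. The class $\C=\C(V)$ is layered, so it is intersection closed and has VC dimension $2$.

Suppose $\C$ is a Boolean combination of shortest-path closed classes $\E_1,\dots,\E_m$ of VC dimension at most $d$, and let $\E\subseteq\Sigma^V$ be their product. Write each $c\in\C$ as $\varphi_c\circ e_c$ with $e_c\in\E$. Apply Lemma~\ref{lem:homog} with $\alpha(c)=\varphi_c$ and $\beta(c,z)=e_c(z)$. We obtain a block $B$, a function $\varphi$ and a value $a\in\Sigma$ such that, for all $H\in\C(B)$,
\[
\widehat H\cap B=H,\qquad\varphi_{\widehat H}=\varphi,\qquad e_{\widehat H}(z)=a\ \text{ for }z\in H\enspace.
\]
Taking $H=B$ shows that $\varphi(a)=1$. For $z\in B\setminus H$ we have $\varphi(e_{\widehat H}(z))=0$, and so $e_{\widehat H}(z)\ne a$. Thus the shortest-path closed class $\proj{B}{\E}$ $a$-contains $\C(B)$. Lemma~\ref{lem:count} and \eqref{eq:sauer} give a set $S$ of at most $2k$ points with
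\[
2^k\;\le\;|\proj{S}{\E}|\;=\;\prod_{i=1}^m|\proj{S}{\E_i}|\;\le\;(2k+1)^{md}\enspace,
\]
contrary to the choice of $k$.
\end{proof}

\begin{remark}
When $m=1$ there is only one choice for $b_p$, so one can take $\Gamma_1=\Gamma_0$ in Lemma~\ref{lem:count}. The resulting class has height at most $k+2$. For $k\ge1$ we have $\sum_{i\le k/5}\binom{2k}{i}<2^k$, so every shortest-path closed class containing it has VC dimension greater than $k/5$. The upper bound in Theorem~\ref{thm:height} is therefore of the right order even for embeddings in shortest-path closed classes.
\end{remark}

\section{Applications}

We first show that shortest-path closed classes cannot serve as base classes for boosting. The passage from weak hypotheses to a short majority vote is that of \citet{MY16}.

\begin{theorem}\label{thm:weak}
For all $d\ge1$ and $\gamma>0$ there is a layered class $\C$, on a domain $V$, with the following property. For every shortest-path closed class $\E$ on $V$ with $\VC{\E}\le d$, there are a concept $c\in\C$ and a distribution $\mu$ on $V$ such that
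\[
\left|\,\Pr_{z\sim\mu}[e(z)\ne c(z)]-\frac12\,\right|\;\le\;\gamma\qquad\text{for all }e\in\E\enspace.
\]
\end{theorem}

\begin{proof}
Take $\C$ from Theorem~\ref{thm:main}, for a number $m$ depending only on $d$ and $\gamma$ that is specified below. Suppose the conclusion fails for $\E$. Let $\E'$ consist of the concepts of $\E$ and their complements, so that $\VC{\E'}\le2d+1$ by \eqref{eq:sauer}.

Fix $c\in\C$. For every $\mu$, some member of $\E'$ agrees with $c$ with probability at least $\frac12+\gamma$. By the minimax theorem, there is a distribution on $\E'$ giving measure at least $\frac12+\gamma$ to each of the sets $A_z=\{f\in\E':f(z)=c(z)\}$, for $z\in V$. These sets form the dual of a class obtained from $\E'$ by flipping coordinates. So their VC dimension is less than $2^{2d+2}$ \citep{Assouad83}. By uniform convergence \citep{VC71}, for a suitable $m=m(d,\gamma)$ there are $f_1,\dots,f_m\in\E'$ such that each $A_z$ contains more than half of them. Hence $c$ is their majority vote, which is a Boolean function of $m$ concepts of $\E$. As $c$ was arbitrary, this contradicts Theorem~\ref{thm:main}.
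\end{proof}

Next we compare our obstruction with the topological ones. The \term{list replicability number} $\LR{\C}$ is the least $\ell$ with the following property \citep{CMY23,DPVV23}. For all $\varepsilon,\delta>0$ there are a learner and a sample size such that every realisable distribution has a list of at most $\ell$ hypotheses, each of error at most $\varepsilon$, which contains the learner's output with probability at least $1-\delta$. \citet{Blondal25} proved that $\LR{\C}\le\VC{\E}+1$ whenever $\C$ is contained in an extremal class $\E$. As they also record, the dual VC dimension and the spherical dimension are both $O(\LR{\C})$. Together with Theorem~\ref{thm:main}, the next result shows that their inequality has no converse, even allowing Boolean combinations.

\begin{theorem}\label{thm:lr}
Every layered class has list replicability number at most $5$.
\end{theorem}

A layered class is a lattice under inclusion. We write $[G,F]$ and $(G,F)$ for its closed and open intervals, and identify a poset with its simplicial complex of chains. We use the nerve theorem, the carrier lemma, and the fact that a finite poset is homotopy equivalent to its image under an order-preserving self-map $\rho$ with $\rho(x)\ge x$ \citep[Section~10]{Bjorner95}.

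\begin{lemma}\label{lem:intervals}
Every open interval $(G,F)$ of a layered class is empty or homotopy equivalent to a finite complex of dimension at most $2$.
\end{lemma}

\begin{proof}
This is clear for the two-point space. Consider $\C(V)$, where $V$ is a $\Gamma$-space and the claim holds for $\C(\Gamma)$. We may assume that $F$ has at least two points and lies in no block.

Let $Q(G,F)$ consist of the members of $(G,F)$ that are not links. Each is a singleton, or has at least two points and lies in a unique block $B$. Let $\rho$ fix the singletons and send each other member to $F\cap B$. As $F\not\subseteq B$, this is an order-preserving self-map of $Q(G,F)$ with $\rho(x)\ge x$. Its image has no chain of three elements, because distinct blocks share at most one point. So $Q(G,F)$ is homotopy equivalent to a graph, possibly empty.

If $F$ is a link, then $(G,F)=Q(G,F)$, since links are maximal flats. Otherwise $F=V$. In that case $(G,V)$ is obtained from $Q(G,V)$ by attaching a cone over $Q(G,K)$ for each link $K\supsetneq G$. Up to homotopy, this attaches cells of dimension at most $2$ to a graph.
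\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Let $\C$ be a layered class on $V$. We first build a simplicial complex $Y$ of dimension at most $4$, with a contractible subcomplex $Y_I$ for each nonempty closed interval $I$. Every simplex will be created at one interval, and $Y_I$ will consist of the simplices created at subintervals of $I$. Hence $Y_I\cap Y_{I'}=Y_{I\cap I'}$, where $Y_\emptyset=\emptyset$.

Proceed by increasing $|I|$. For $I=[G,G]$ create one vertex. For $I=[G,F]$ with $G\ne F$, let $Z_I$ be the union of the complexes $Y_{I'}$ over the proper closed subintervals $I'$ of $I$. The intervals $I'$ themselves cover the complex of chains in $I$ that do not contain both $G$ and $F$. This complex is the suspension of $(G,F)$. The two covers have the same nerve, and in both all nonempty intersections are contractible. By the nerve theorem and Lemma~\ref{lem:intervals}, there is a homotopy equivalence to $Z_I$ from a finite complex of dimension at most $3$. We can take this complex and the map to be simplicial, without subdividing $Z_I$ \citep[Section~2.C]{Hatcher02}. Let $Y_I$ be the simplicial mapping cone, formed with new vertices. It contains $Z_I$, is contractible, and has dimension at most $4$. Finally, label each vertex $y$ of $Y$ by a concept $c_y$ in the interval at which it was created.

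Let $\sigma$ be a nonempty set of labelled examples realisable by $\C$, and let $G_\sigma$ be the smallest concept containing its positive instances. Put
\[
Y_\sigma=\bigcup\left\{Y_{[G_\sigma,F]}:F\in\C\text{ is consistent with }\sigma\right\}\enspace.
\]
Any intersection of members of this union is again a member, so $Y_\sigma$ is contractible by the nerve theorem. If $\sigma\subseteq\sigma'$ then $Y_{\sigma'}\subseteq Y_\sigma$. The label of every vertex of $Y_\sigma$ is consistent with $\sigma$.

The realisable sets $\sigma$ form a simplicial complex $\Delta$, whose points are the realisable distributions. By the carrier lemma there is a continuous map $g:\Delta\to Y$ sending each simplex $\sigma_0\subset\dots\subset\sigma_j$ of the barycentric subdivision into $Y_{\sigma_0}$. Thus $g(\nu)\in Y_\sigma$ when $\sigma$ is the set of examples of greatest mass under $\nu$.

Given $\varepsilon$, put $\eta=\varepsilon/|V|$. For $\mu\in\Delta$, let $\mu^\eta$ be the normalisation of $\min(\mu,\eta)$, and set $f(\mu)=g(\mu^\eta)$. The map $f$ is continuous. Define the list of $\mu$ to consist of the labels of the vertices with positive barycentric coordinate at $f(\mu)$. It has at most five members. Every example of $\mu$-mass at least $\eta$ has greatest mass under $\mu^\eta$, so each member of the list is correct on these examples. Its error is therefore at most $|V|\eta=\varepsilon$.

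The learner forms the empirical distribution $\hat\mu\in\Delta$, chooses a vertex $y$ with largest barycentric coordinate at $f(\hat\mu)$, and outputs $c_y$. That coordinate is at least $1/5$. Since $\Delta$ is compact, $f$ is uniformly continuous. So for a sufficiently large sample size, independent of $\mu$, all barycentric coordinates of $f(\hat\mu)$ and $f(\mu)$ differ by less than $1/5$ with probability at least $1-\delta$. The output then lies in the list of $\mu$.
\end{proof}

\section{Conclusion}

Layered classes are intersection closed, have VC dimension $2$, compress to two unlabelled examples, and have list replicability number at most $5$. We have shown that they nevertheless cannot all be embedded in, assembled from, or weakly approximated by shortest-path closed classes of bounded VC dimension. A general compression theorem therefore cannot be obtained by reducing to extremal classes in any of these ways. For embeddings of intersection-closed classes in extremal classes, the height gives the exact worst-case cost.

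Our results give no lower bound for sample compression itself. The domains supplied by Theorem~\ref{thm:ramsey} are extremely large, and we have not determined how fast the required dimension grows with the size of the domain. We also leave open whether weak approximation becomes possible when the extremal class is drawn at random, independently of the target concept and distribution.

\end{document}
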